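# Treewidth and the Energy Cost of Idle Listening in Distributed Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SLEEPING-CONGEST model a node pays for every round in which it is awake, including rounds in which it listens and nothing arrives. The recent polynomial energy lower bounds of Dufoulon, Pandurangan, and Robinson come from the information that has to cross a cut. We ask how much energy is needed when little has to be communicated, but nodes do not know *when* to listen.

We show that the answer is governed by the treewidth of the network. Suppose that a CONGEST algorithm runs for polynomially many rounds, and that each node sends or receives in at most $C$ of them. We turn it into a randomized polynomial-round sleeping algorithm with *worst-case* energy $\tilde O(C\cdot \mathrm{tw}(G))$ and *node-averaged* energy $\tilde O(C\cdot \mathrm{atd}(G))$. Here $\mathrm{atd}(G)$ is the least average depth of an elimination tree of $G$, and the nodes need not know $G$. Both bounds are optimal up to polylogarithmic factors on *every* connected graph, for every $C$ between $\Theta(\log n)$ and $n$. The hard problems are tailored to the graph, have polynomial-size inputs, and remain hard with unlimited time.

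If we only know that each node *sends* in at most $a$ rounds, the upper bounds hold with $a^2$ in place of $C$. For example, the core decomposition can be computed with polylogarithmic energy on graphs of bounded treewidth, and with $\tilde O(\sqrt n)$ energy on planar graphs.

## 1 Introduction

A battery-powered node spends energy on listening whether or not anyone speaks. The *sleeping model* [7] captures this cost. A node chooses the rounds in which it is awake, messages sent to it at other times are lost, and its *energy* is its number of awake rounds. Spanning trees, minimum spanning trees, and undirected shortest paths need only polylogarithmic energy [2, 1, 12]. In the other direction, Dufoulon, Pandurangan, and Robinson [10] proved polynomial lower bounds, both worst-case and node-averaged, for diameter, minimum vertex cover, and several other problems.

Their proof separates the awake rounds in which a message arrives across a cut from the *wasted* rounds in which none does. Its bounds are large when the cut must carry a lot of information. Many algorithms lie at the opposite extreme. In the peeling algorithm for the $k$-core, each node speaks at most once, to announce its removal. But a node does not know when its neighbors will speak, so it has to keep listening. This leads to the following question.

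*If a problem can be solved with every node communicating in only $C$ rounds, how much energy can it require, and how does this depend on the network?*

There is an easy bound of $O(Cn)$: the whole network repeatedly agrees, over a spanning tree, on the next round in which anybody sends. There is also a logarithmic lower bound, since broadcast has $C=O(1)$ and needs $\Omega(\log n)$ energy [6, 11]. Information bounds that hold for all CONGEST algorithms cannot close this gap. In a polynomial-round algorithm of the above kind, each edge carries only $O(C\log n)$ bits, round numbers included. For that much information, the cut-based lemma of [10] gives a bound of $O(C)$.

### 1.1 Our Contributions

We answer the question for polynomial-round algorithms on every connected network, up to polylogarithmic factors (cf. Table 1). An algorithm has *traffic* $C$ if every node sends or receives in at most $C$ rounds. It has *activation* $a$ if every node sends in at most $a$ rounds.

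> **Theorem 6 (informal; see Section 3.2).** Every polynomial-round CONGEST algorithm with traffic $C$ and activation $a$ can be run in the sleeping model, using randomization and polynomially many rounds, with worst-case energy $\tilde O(\min\{C,a^2\}\cdot\mathrm{tw}(G))$ and node-averaged energy $\tilde O(\min\{C,a^2\}\cdot\mathrm{atd}(G))$.

The starting point is a hierarchy of small separators. Each piece of the network is simulated on its own, so that its internal events do not wake the other pieces. There are two obstacles.

First, timing matters in a synchronous algorithm. To learn when it will next contact the separator, a piece has to run ahead. A message from the separator may then invalidate that work. Repeating the work costs energy, and even a constant-factor loss on each of $\Theta(\log n)$ levels would be polynomial overall. Our main technical contribution is a rule for limiting this speculation. It loses only a polylogarithmic factor *in total and at every node* (Lemma 5).

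Second, the separators must be found with energy nearly linear in their size. We do this by reweighting shortest-path trees. When the procedure outputs a large separator, it also produces a family of trees with low congestion. These trees give a matching lower bound.

> **Theorem 8 (informal; see Section 3.3).** For every connected $G$ and every $C$ between $\Theta(\log n)$ and $n$, some problem on $G$ with polynomial-size inputs has a polynomial-round algorithm with traffic $C$, but needs worst-case energy $\Omega(C\cdot\mathrm{tw}(G)/\log^2 n)$ and node-averaged energy $\Omega(C\cdot\mathrm{atd}(G)/\log^2 n)$. This holds for any number of rounds, even if the nodes know $G$ and share randomness.

| Given algorithm | Energy measure | Upper bound | Lower bound, on every $G$ |
|---|---|---|---|
| Traffic $C$ | worst-case | $\tilde O(C\cdot\mathrm{tw})$ | $\Omega(C\cdot\mathrm{tw}/\log^2n)$ |
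| Traffic $C$ | node-averaged | $\tilde O(C\cdot\mathrm{atd})$ | $\Omega(C\cdot\mathrm{atd}/\log^2n)$ |
| Activation $a$ | worst-case | $\tilde O(a^2\cdot\mathrm{tw})$ | $\Omega(a\cdot\mathrm{tw}/\log^2n)$ |
| Activation $a$ | node-averaged | $\tilde O(a^2\cdot\mathrm{atd})$ | $\Omega(a\cdot\mathrm{atd}/\log^2n)$ |

**Table 1.** Energy of the hardest problem that has a polynomial-round CONGEST algorithm of the given kind. The lower bounds assume that $C$ or $a$ lies between $c_0\log n$ and $n$, for a constant $c_0$.

## 2 Preliminaries

### 2.1 Distributed Computing Model

The network is a connected graph $G=(V,E)$ on $n\ge2$ nodes with distinct $O(\log n)$-bit IDs. Nodes know $n$ and have private inputs and private randomness. Local computation is free. In each synchronous round of the CONGEST model, a node may send an $O(\log n)$-bit message to each neighbor.

Traffic and activation are defined for CONGEST algorithms, in which nobody sleeps, and the bounds on them must hold in every execution. Activation is the node-activation complexity of [11], and it is at most the traffic. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n$.

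### 2.2 Sleeping Model

We use the SLEEPING-CONGEST model as in [10]. All nodes are awake in round 1. At the end of an awake round, a node either terminates or chooses its next awake round. A message is delivered only if both endpoints are awake. Let $A_v$ be the number of awake rounds of $v$. The *worst-case energy* is $\max_vA_v$, and the *node-averaged energy* is $\frac1n\sum_vA_v$.

### 2.3 Basic Facts

An *elimination tree* of $G$ is a rooted tree $F$ on $V$ in which every edge of $G$ joins a node to one of its ancestors. Let $\mathrm{depth}_F(v)$ be the number of nodes on the path from the root to $v$. The *treedepth* and the *average treedepth* are

$$\mathrm{td}(G)=\min_F\max_v \mathrm{depth}_F(v),\qquad \mathrm{atd}(G)=\min_F\frac1n\sum_v\mathrm{depth}_F(v).$$

They can be far apart. A clique on $\sqrt n$ nodes with a long path attached has $\mathrm{td}=\Theta(\sqrt n)$ and $\mathrm{atd}=O(\log n)$.

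**Fact 2.1** ([4]). $\mathrm{tw}(G)+1\le \mathrm{td}(G)=O(\mathrm{tw}(G)\log n)$.

**Fact 2.2** ([2, 1]). A rooted spanning tree, with every node knowing its depth, can be built deterministically with $O(\log n)$ energy in $\mathrm{poly}(n)$ rounds. Broadcast and convergecast of $O(\log n)$-bit values take $O(1)$ energy and $\mathrm{poly}(n)$ rounds on any rooted tree with $\mathrm{poly}(n)$-bounded integer labels that increase away from the root, provided each node knows its own label and its parent's.

**Fact 2.3** ([12, Theorem 1.1 and Section 3]). In an undirected network with positive integer edge lengths bounded by $\mathrm{poly}(n)$, every node can deterministically compute its distance to a given set of sources with $\tilde O(1)$ energy in $\tilde O(n)$ rounds.

**Fact 2.4** ([16]). Let $y_1,y_2,\dots$ be finitely many reals, and let $\xi_1,\xi_2,\dots$ be independent exponential variables of rate $\beta$. The two smallest values of $y_i-\xi_i$ are within $x$ of each other with probability at most $\beta x$.

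For a random variable $Y$ with values in a given finite set, let $\mathrm{bias}(Y\mid Z)$ be the expected total variation distance between the law of $Y$ given $Z$ and the uniform law.

**Fact 2.5.** If $Y_1,\dots,Y_N$ are independent and uniform, then $\frac1N\sum_x\mathrm{bias}(Y_x\mid Z)\le\sqrt{\mathbf H[Z]/N}$.

Indeed, independence gives $\sum_x\mathbf I[Y_x:Z]\le\mathbf H[Z]$, and the bound follows from the inequalities of Pinsker and Jensen.

### 2.4 Additional Related Work

The closest general simulation is that of Dani and Hayes [8] for radio networks. It lets a node sleep for a time comparable to its distance from the nearest activity. It is nearly optimal among safe black-box simulations that are synchronized and simulate each round once. However, when a token traverses a complete binary tree, no node is ever more than $O(\log n)$ hops from the activity. Our simulation is not synchronized and repeats rounds, and it needs only polylogarithmic energy in this example.

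Fraigniaud, Montealegre, Rapaport, and Todinca [11] observe that activation is at most energy, and Ghaffari and Trygub [12] observe that low energy implies low congestion. Theorem 6 gives converses to both observations. It is also shown in [11] that every problem has constant activation if exponential time is allowed, so some restriction on the running time is needed. The two-party simulation in [11] lets each player run ahead and discard wrong guesses. There, the discarded work is local and hence free.

Running ahead and rolling back is the Time Warp idea of Jefferson [14], and limiting it by time windows is standard in discrete-event simulation (see, e.g., [9]). Our separator procedure combines the clustering of Miller, Peng, and Xu [16] with the flow–cut duality of Leighton and Rao [15]. Its reweighting by subtree sizes follows Bonnet et al. [5], and our routable sets are a variant of their stochastic connectors. Izumi et al. [13] study separators and shortest paths in networks of low treewidth from the viewpoint of round complexity.

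Our lower bound uses pointer chasing in the style of Nisan and Wigderson [17]. The order in which nodes wake up is also exploited in the logarithmic lower bounds of [6, 1].

## 3 A Separator Framework for Energy Complexity

Section 3.1 introduces the hierarchy on which both bounds rest. Section 3.2 proves the upper bound and Section 3.3 the lower bound. The three technical lemmas are proved in the appendices.

### 3.1 Separator Hierarchies and Routable Sets

**Definition 1 (Hierarchy).** A *hierarchy* is a rooted tree of connected node sets, called *parts*. The root is $V$, at level 0. Each part $K$ has a nonempty *separator* $S(K)\subseteq K$, and its children are the components of $G[K\setminus S(K)]$. The *home* of a node is the unique part whose separator contains it. We write

$$d(K)=\sum_{K'\supseteq K}|S(K')|,\qquad d(v)=\sum_{K\ni v}|S(K)|,$$

where the sums range over parts.

There are at most $n$ parts. Two parts are either nested, or disjoint and nonadjacent. Replacing each part by a path on its separator gives an elimination tree in which $v$ has depth at most $d(v)$.

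For a rooted tree $T$, let $T_v$ be the node set of the subtree rooted at $v$, with $T_v=\emptyset$ if $v\notin T$.

**Definition 2 (Routable Set).** Let $k\ge1$. A connected set $K$ is *$k$-routable* if there is a distribution on rooted subtrees $T$ of $G[K]$, each with at least $\frac34|K|$ nodes, such that $\mathbf E|T_v|\le |K|/k$ for every $v$.

A spanning tree shows that every connected set is 1-routable.

**Lemma 3 (Building the Hierarchy).** There is a randomized polynomial-round sleeping algorithm that always computes a hierarchy with $O(\log n)$ levels, and a spanning tree of each part, using $\tilde O(n)$ energy. With high probability there are numbers $k(K)\ge 1$ such that:

1. every part $K$ is $k(K)$-routable and $|S(K)|=O(k(K)\log n)$;
2. every node $v$ is awake for $\tilde O\big(\sum_{K\ni v}k(K)\big)$ rounds.

The proof is in Appendix A. The next lemma implies that this hierarchy is nearly optimal for the maximum depth and the average depth simultaneously.

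**Lemma 4.** If $K$ is $k$-routable, then in every elimination tree $F$ of $G$, more than half of the nodes of $K$ have depth at least $k/4$.

*Proof.* Let $Y$ be the set of nodes whose subtree in $F$ contains more than half of $K$. It is a path starting at the root of $F$. A connected set of nodes has a member that is an $F$-ancestor of all the others. Hence a connected subset of $K\setminus Y$ has at most $|K|/2$ nodes.

In a tree $T$ as in Definition 2, the nodes whose path to the root avoids $Y$ form such a subset. Therefore $\sum_{y\in Y}|T_y|\ge|K|/4$. Taking expectations gives $|Y|\ge k/4$. The lowest node of $Y$ has depth $|Y|$, and more than half of $K$ lies in its subtree. ∎

### 3.2 Simulating Algorithms with Little Communication

**Lemma 5 (Separator-based Simulation).** Let $\mathcal A$ be a CONGEST algorithm that runs for at most $R=\mathrm{poly}(n)$ rounds with traffic at most $C$ and activation at most $a$, where $R$, $C$, and $a$ are known to the nodes. Suppose that a hierarchy with $O(\log n)$ levels and spanning trees of its parts have been computed. Then a polynomial-round sleeping algorithm computes the outputs of $\mathcal A$, with every node $v$ awake for $\tilde O(\min\{C,a^2\}\cdot d(v))$ rounds. It uses no randomness besides that of $\mathcal A$.

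**Overview of the Proof of Lemma 5.** The full proof is in Appendix B. Each part $K$ is responsible for the messages at its separator, which occupy at most $C|S(K)|$ rounds of the true execution. Whenever $K$ does anything, all of its nodes wake up. It therefore suffices to show that $K$ acts only $\tilde O(C\cdot d(K))$ times. Between its own events, $K$ lets its children run ahead in parallel, and at each of its own events it rolls them back.

To control the lost work, we give each part a weight that grows by a small factor whenever the part works. The children of $K$ run ahead only until their total weight has grown by a small factor. A part that has often been rolled back is heavy, so it is allowed little speculation. In addition, a window in simulated time doubles after progress and collapses after a setback. The window ensures that one rollback affects only $O(\log n)$ of these bursts of work.

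Work that is never rolled back then accounts for at most half of the total weight, and work that is rolled back for at most a quarter. So the total weight grows by a factor of at most four. Since weights are exponential in work, this bounds the work of every single part.

**Theorem 6 (Traffic ⟶ Energy).** Let $\mathcal A$ be a CONGEST algorithm that runs for at most $R=\mathrm{poly}(n)$ rounds with traffic at most $C$ and activation at most $a$, where $R$, $C$, and $a$ are known. There is a randomized polynomial-round sleeping algorithm that always produces the outputs of $\mathcal A$. With high probability and in expectation:

- (a) its worst-case energy is $\tilde O(\min\{C,a^2\}\cdot\mathrm{tw}(G))$;
- (b) its node-averaged energy is $\tilde O(\min\{C,a^2\}\cdot\mathrm{atd}(G))$.

The simulation needs no knowledge of $G$ other than $n$.

*Proof.* Apply Lemma 3 and then Lemma 5. With high probability, node $v$ is awake for $\tilde O\big(\min\{C,a^2\}\sum_{K\ni v}k(K)\big)$ rounds. Lemma 4 gives $k(K)\le4\,\mathrm{td}(G)$, so (a) follows from Fact 2.1.

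For (b), let $F$ attain $\mathrm{atd}(G)$. Lemma 4 gives $|K|\,k(K)\le8\sum_{v\in K}\mathrm{depth}_F(v)$. The parts on one level are disjoint, so

$$\sum_v\sum_{K\ni v}k(K)=\sum_K|K|\,k(K)=O(n\log n\cdot\mathrm{atd}(G)).$$

Since $d(v)\le n$ always holds, the unlikely failure event of Lemma 3 does not affect the expectations. ∎

### 3.3 A Matching Lower Bound on Every Graph

In this section, algorithms may depend on $G$ and its IDs. Sleeping algorithms may also use shared randomness and any number of rounds. We take $c_0$ to be a sufficiently large constant and $n$ to be sufficiently large.

**Lemma 7 (Waiting Lemma).** Let $c_0\log n\le C\le n$, and let $K$ be $k$-routable with $|K|\ge8$. There is a function $\mathcal P_K$ of $\mathrm{poly}(n)$-bit inputs at the nodes of $K$, to be output by all nodes of $K$, with the following properties.

- (i) A deterministic polynomial-round CONGEST algorithm on $G[K]$ computes $\mathcal P_K$ on every input with traffic at most $C/2$.
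- (ii) Let the inputs be uniformly random. If a sleeping algorithm on $G$ computes $\mathcal P_K$ with error at most $1/3$ and has $\sum_{v\in V}\mathbf E[A_v]\le n^3$, then $\sum_{v\in K}\mathbf E[A_v]=\Omega(Ck|K|)$.

**Overview of the Proof of Lemma 7.** The full proof is in Appendix C. The problem is to follow a pointer for $\Theta(Ck)$ steps. In each step, a constant fraction of $K$ is divided into $\Theta(k)$ teams. The current pointer selects one team, and the next pointer depends on the input of every member of that team. By routability, a node is needed in only an $O(1/k)$ fraction of the steps, which gives (i).

A sleeping node cannot be woken on demand, so the computation must wait for the last member of the selected team. The pointer is almost independent of the order in which the nodes have planned to wake up. On average, therefore, half of all teams wake up during each step.

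**Theorem 8 (Lower Bound on Every Graph).** Let $G$ be connected and let $c_0\log n\le C\le n$. There is a problem on $G$ with $\mathrm{poly}(n)$-bit inputs that has a deterministic polynomial-round CONGEST algorithm with traffic at most $C$. Every sleeping algorithm that solves it with error at most $1/3$ satisfies, on uniformly random inputs,

$$\max_v\mathbf E[A_v]=\Omega\Big(\frac{C\cdot\mathrm{td}(G)}{\log^2n}\Big)\qquad\text{and}\qquad\frac1n\sum_v\mathbf E[A_v]=\Omega\Big(\frac{C\cdot\mathrm{atd}(G)}{\log^2n}\Big).$$

*Proof.* Fix a hierarchy with $h=O(\log n)$ levels that satisfies property 1 of Lemma 3. Call a part *large* if it has at least 8 nodes. The other parts contribute at most 7 to $d(v)$, and the root contributes at least 1. So large parts contribute at least $d(v)/8$.

Since $\max_v d(v)\ge\mathrm{td}(G)$, some large part $K^*$ has $|S(K^*)|\ge\mathrm{td}(G)/(8h)$. Since $\sum_vd(v)\ge n\cdot\mathrm{atd}(G)$, the set $\mathcal K$ of large parts on some level satisfies $\sum_{K\in\mathcal K}|K||S(K)|\ge n\cdot\mathrm{atd}(G)/(8h)$. Hence

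$$k(K^*)=\Omega\Big(\frac{\mathrm{td}(G)}{\log^2n}\Big),\qquad\sum_{K\in\mathcal K}|K|\,k(K)=\Omega\Big(\frac{n\cdot\mathrm{atd}(G)}{\log^2n}\Big).$$

The problem consists of $\mathcal P_{K^*}$ and of $\mathcal P_K$ for all $K\in\mathcal K$, on separate inputs. Every node belongs to at most two of these instances, so traffic $C$ suffices.

If $\sum_v\mathbf E[A_v]>n^3$, both bounds hold because $C\cdot\mathrm{td}(G)\le n^2$. Otherwise, apply Lemma 7(ii) to each instance, treating the inputs of the other instances as randomness. The instance on $K^*$ gives the first bound. Summing over the disjoint sets in $\mathcal K$ gives the second. ∎

## 4 Applications

We first identify the networks on which bounding transmissions is enough to save energy.

**Corollary 9.** For a class $\mathcal G$ of connected graphs, the following are equivalent.

1. The graphs in $\mathcal G$ have treewidth polylogarithmic in their number of nodes.
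2. Every problem solvable on $\mathcal G$ in polynomially many rounds with polylogarithmic activation is solvable on $\mathcal G$ by a randomized sleeping algorithm with polylogarithmic expected worst-case energy.

*Proof.* Theorem 6 shows that 1 implies 2. For the converse, take the problems of Theorem 8 with $C=\lceil c_0\log n\rceil$. They form a single problem on $\mathcal G$ once the description of $G$ and of the construction is included in every node's input. ∎

The next corollary concerns two standard problems. Directed graphs are identified in [12] as an obstacle to the low-energy techniques used there. Core values can be computed in $O(n)$ CONGEST rounds, and they need $\tilde\Omega(\sqrt n)$ rounds even at logarithmic diameter [3].

**Corollary 10.** The following problems have randomized polynomial-round algorithms with worst-case energy $\tilde O(\mathrm{tw}(G))$ and node-averaged energy $\tilde O(\mathrm{atd}(G))$, whatever the degrees:

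- computing every node's core value, that is, the largest $i$ such that it lies in a subgraph of minimum degree at least $i$;
- directed single-source shortest paths with nonnegative integer weights bounded by $\mathrm{poly}(n)$, where $G$ is the underlying undirected graph.

In particular, the energy is polylogarithmic for bounded treewidth and $\tilde O(\sqrt n)$ for planar graphs.

*Proof.* By Theorem 6, it suffices to give polynomial-round algorithms with activation 1.

For core values, run phases $i=0,\dots,n-1$ of $n$ rounds each. In phase $i$, a remaining node with at most $i$ remaining neighbors announces its removal and outputs $i$.

For shortest paths, replace each weight $w$ by $nw+1$. A node announces its tentative distance $x$ in round $x+1$. By then the value is final, because the new weights are positive. The node outputs $\lfloor x/n\rfloor$. ∎

**Corollary 11.** On graphs of bounded degree, a polynomial-round algorithm that sends at most $c$ messages over each edge can be simulated with worst-case energy $\tilde O(c\cdot\mathrm{tw}(G))$. For $2c_0\log n\le c\le n$, this is optimal up to polylogarithmic factors on every such graph.

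*Proof.* Congestion $c$ implies traffic $O(c)$, and traffic $c/2$ implies congestion at most $c$. Apply Theorems 6 and 8. ∎

For example, depth-first search by a token and the Gale–Shapley algorithm each send $O(1)$ messages per edge.

## 5 Conclusion

For polynomial-round algorithms, the largest ratio between energy and traffic on a network is its treewidth, up to polylogarithmic factors. For node-averaged energy it is the average treedepth.

Several questions remain. In terms of activation, our bounds differ by a factor of $\tilde O(a)$. The hard problems of Theorem 8 are artificial and have large inputs, so they do not show that Corollary 10 is tight. We have not optimized the polylogarithmic factors or the polynomial running time, and both are large. Finally, only Lemma 3 uses randomness, so a deterministic version of it would make Theorem 6 deterministic.

## Appendix

## A Proof of Lemma 3 (Building the Hierarchy)

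We describe how a part $K$ with $\kappa=|K|$ nodes finds its separator. The parts on one level work in parallel on a fixed schedule. Their children then build spanning trees using Fact 2.2.

The part runs *stages* $q=1,2,4,\dots$. If $q\ge\kappa$, it outputs $S(K)=K$. Otherwise it sets $\ell(v)=\kappa$ for all $v\in K$ and repeats the following *trial*, where $W=\sum_{v\in K}\ell(v)$.

1. Give each edge $uv$ of $G[K]$ the length $\ell(u)+\ell(v)$. Each node $u$ draws an exponential variable $\xi_u$ of rate $q/W$ and sets $\delta_u=\min\{\lfloor\xi_u\rfloor,\delta^*\}$, where $\delta^*=\lceil 3(W/q)\ln n\rceil$.
2. Each $u$ simulates a private source, attached to $u$ by an edge of length $\delta^*+1-\delta_u$. Using Fact 2.3, every node finds its distance to the nearest source and picks a parent on a shortest path. Deleting the sources leaves a forest, whose trees we call *clusters*.
3. If a cluster $T$ has more than $\frac34\kappa$ nodes, *record* $T$ and add $\lceil\ell(v)|T_v|/\kappa\rceil$ to each $\ell(v)$. After $q$ recorded trees, go to the next stage.
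4. Otherwise let $S$ be the set of nodes $v$ that have a neighbor $u$ in another cluster with $\ell(u)\le\ell(v)$. If $|S|\le10q$, output $S(K)=S$.

If a stage is unfinished after $c(q+\log n)$ trials, for a large constant $c$, the part *gives up* and outputs $S(K)=K$. The distances in step 2 serve as labels for Fact 2.2, so cluster names and subtree sizes cost $O(1)$ energy.

**The hierarchy is valid.** In step 4 there are at least two clusters, and every edge between clusters has an endpoint in $S$. So $S$ is nonempty, and every child of $K$ has at most $\frac34\kappa$ nodes. Hence there are $O(\log n)$ levels.

**Giving up is unlikely.** The root $z$ of the cluster of $v$ minimizes $\mathrm{dist}(z,v)-\delta_z$. If $v\in S$, an edge of length at most $2\ell(v)$ joins $v$ to another cluster. Then the two smallest values of $\mathrm{dist}(z,v)-\delta_z$ are within $4\ell(v)$ of each other.

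With probability at least $1-n^{-2}$, no $\xi_u$ exceeds $\delta^*$. In that case $v\in S$ implies that the two smallest values of $\mathrm{dist}(z,v)-\xi_z$ are within $5\ell(v)$. By Fact 2.4, the expected number of nodes with the latter property is at most $5q$. By Markov's inequality, a trial records a tree or outputs a separator with probability at least $\frac12-n^{-2}\ge\frac14$, whatever happened before. By a Chernoff bound, with high probability no part gives up.

**A completed stage certifies routability.** In a cluster with root $z$, each node $x$ has $\mathrm{dist}(z,x)\le\delta_z-\delta_x\le\delta^*$. A recorded tree has at least two nodes, so the sum of $\ell$ over the nodes of any of its root paths is at most $\delta^*$. Summing over all root paths gives $\sum_v\ell(v)|T_v|\le\kappa\delta^*$. Since $W\ge\kappa^2>q\kappa$, one update increases $W$ by at most

$$\delta^*+\kappa\le(3\ln n+2)W/q.$$

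A stage has at most $q$ updates, so $W\le e^2n^3\kappa^2$ throughout. In particular, all lengths are polynomially bounded.

On the other hand, an update multiplies $\ell(v)$ by at least $1+|T_v|/\kappa\ge2^{|T_v|/\kappa}$. So the recorded trees of a stage satisfy $\sum_T|T_v|/\kappa\le\log W=O(\log n)$ for every $v$. If the stage records $q$ trees, their uniform distribution has $\mathbf E|T_v|=O(\kappa\log n/q)$.

Suppose that $K$ outputs in stage $q$ without giving up. Then $|S(K)|\le10q$, and either $q=1$ or stage $q/2$ recorded $q/2$ trees. So $K$ is $k(K)$-routable for some $k(K)\ge1$ with $q=O(k(K)\log n)$. Each trial costs $\tilde O(1)$ energy, so the nodes of $K$ spend $\tilde O(q)=\tilde O(k(K))$ on this part. In every case they spend $\tilde O(\kappa)$. ∎

## B Proof of Lemma 5 (Separator-based Simulation)

Fix the inputs and random tapes of $\mathcal A$. This determines its *true* execution. The messages that a node sends in round $r$ are a function of the messages it received before round $r$. We extend this function to all histories, letting a node be silent where $\mathcal A$ is undefined and once it has sent in $a$ rounds. We may assume $a,C\le R$. Let $h$ be the number of levels. Below, "ancestor" and "descendant" always mean proper ones.

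### B.1 Tentative Executions

Every message is assigned an *owner*, which is a part containing its sender. We use one of two rules.

- **Traffic rule.** The owner is the smallest part containing both sender and receiver. One of the two then lies in its separator. Put $c_K=C\cdot d(K)$.
- **Activation rule.** The owner is the home of the sender. Put $c_K=a\cdot d(K)$.

Under either rule, the true messages owned by $K$ occupy at most $c_K$ rounds, and $c_J\ge c_K$ whenever $J\subseteq K$. The choice of rule plays no further role until Section B.4.

A message of round $r$ whose owner is on level $i$ has *slot* $hr+i$. Thus a part never shares a slot with an ancestor, and all slots are less than $t_\infty=h(R+1)$.

For each part, the simulation maintains a set of *served* slots, initially empty, each with a set of *released* messages. The *log* of a node is the set of released messages addressed to it. Its *plan* is the set of messages that it would send if it received exactly its log. The planned messages with slot $s$ depend only on log entries with smaller slots.

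A slot $s$ is *due for $J$* if all of the following hold:

- some planned message owned by $J$ has slot $s$;
- $s$ is not a served slot of $J$;
- $J$ has fewer than $c_J$ served slots smaller than $s$.

The *clock* $t(K)$ is the smallest slot that is due for $K$ or a descendant of $K$, or $t_\infty$ if there is none.

The served slots change only through the following operation, which is applied only when $s=t(K)$ is due for $K$.

> **Serve$(K,s)$.** Every descendant of $K$ forgets its served slots larger than $s$, together with their messages. Then $s$ becomes a served slot of $K$, and the planned messages with owner $K$ and slot $s$ are released.

**Claim 12.** The following statements hold.

- (a) Serve$(K,s)$ does not change what is planned or due for parts disjoint from $K$, and it does not decrease the clock of any ancestor of $K$. Afterwards, $t(J)>s$ for every part $J\subseteq K$.
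- (b) Every served slot of $J$ is smaller than $t(J)$.
- (c) The released messages of a served slot of $J$ are exactly the currently planned messages with that owner and slot.
- (d) If $t(V)=t_\infty$, the released messages are exactly the true messages.

*Proof.* (a) The affected messages have senders in $K$, so only the logs of nodes in or adjacent to $K$ change. A part disjoint from $K$ contains no such node. Moreover, nothing changes for slots smaller than $s$. The clock of an ancestor was at most $s$, so it does not decrease. Within $K$, no slot smaller than $s$ was due. Slot $s$ is now served for $K$, and it is not a slot of any descendant.

(b) Use induction and (a). The clock of $J$ can decrease only when an ancestor serves some slot $s$. Then $J$ keeps only slots smaller than $s$, while $t(J)>s$. When $J$ itself serves $s$, its clock moves past $s$.

(c) Serve$(K,s)$ changes planned messages only at slots larger than $s$, and only for owners nested with $K$. These owners have no served slots larger than $s$ afterwards. The descendants of $K$ have forgotten them, and for $K$ and its ancestors this follows from (b).

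(d) Suppose that released and true messages agree on all slots smaller than $s$. Then the planned messages with slot $s$ are the true ones. Let $J$ own one of them. Every served slot of $J$ below $s$ carries a released, and hence true, message. So there are fewer than $c_J$ such slots. Since $s$ is not due for $J$, it must be served. By (c), released and true messages agree on slot $s$ as well. ∎

In particular, **$t(K)$ decreases only when an ancestor of $K$ serves.**

### B.2 The Algorithm

Set

$$\Lambda=\log t_\infty+2,\qquad P=\lceil12h^2\Lambda\log(8n)\rceil,\qquad b_K=4Pc_K,\qquad M=\max_Kb_K.$$

Each part $K$ has an integer *weight* $\varphi(K)$, initially $M$, and an *anchor* $\alpha(K)$, initially 0. Let $\Phi(K)=\sum_{J\subseteq K}\varphi(J)$. Weights never decrease.

The following procedure advances $K$ until its clock reaches the *deadline* $D$ or its total weight reaches the *ceiling* $U$. The simulation is the call Run$(V,t_\infty,\infty)$.

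```
Run(K, D, U):
  while t(K) < D and Φ(K) < U:
    t := t(K)
    if t is due for K:                                  // a tick
      φ(K) := φ(K) + ⌈φ(K)/b_K⌉
      if the number of ticks K has ever made is a multiple of P:
        Serve(K, t)
        α(J) := t for every part J ⊆ K
    else:                                               // an attempt
      D' := min{D, 2t − α(K) + 1}
      let Φ₀(·) denote the current values of Φ(·)
      for i = 0, 1, 2, ...:                             // a phase
        for all children J with t(J) < D', in parallel:
          Run(J, D', (1 + 2^i/b_K)·Φ₀(J))
        if every child J has t(J) ≥ D':
          end the attempt                               // success
        else if Φ(K) ≥ (1 + 1/b_K)·Φ₀(K):
          α(K) := t and end the attempt                 // failure
```

A part makes $P$ ticks per service. This lets it pay for a service in small installments, so that no single step overshoots a ceiling by much.

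By Claim 12(a), calls to different children do not interact, so we analyze them as if they ran one after another. The same claim shows that $\alpha(K)\le t(K)$ always holds, so $D'>t$. In phase 0, a child with clock $t$ therefore executes its while loop at least once. By induction, every iteration of a while loop contains a tick of some part.

### B.3 Bounding the Work

The *price* of a tick is the weight it adds, and its *stamp* is the value $t$ at which it is made. We say that Serve$(K,s)$ *cancels* every not yet cancelled tick of a descendant of $K$ whose stamp is larger than $s$. Cancellation is used only in the analysis and does not restore any weight.

**Claim 13.** The ticks made during a completed attempt of $K$ have total price at most $(3h/b_K)\,\Phi(K)$, where $\Phi(K)$ is taken at the end of the attempt.

*Proof.* We show by induction that, if the subtree of $K$ has $y$ levels, then one iteration of its while loop multiplies $\Phi(K)$ by at most $(1+3/b_K)^y$. A tick multiplies it by at most $1+2/b_K$, because $\varphi(K)\ge b_K$.

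Consider an attempt. Let $i$ be its last phase and let $\mathcal J$ be the set of children called in that phase. Before phase $i$ we have $\Phi(K)<(1+1/b_K)\Phi_0(K)$. We also have

$$\sum_{J\in\mathcal J}2^i\Phi_0(J)\le2\Phi_0(K).$$

This is clear for $i=0$. For $i\ge1$, each $J\in\mathcal J$ ended phase $i-1$ at or above its ceiling. So it had gained at least $2^{i-1}\Phi_0(J)/b_K$, while the total gain was less than $\Phi_0(K)/b_K$.

Let $\gamma=(1+3/b_K)^{y-1}$. A child starts an iteration only when it is below its ceiling, and $b_J\ge b_K$. By induction, a child $J\in\mathcal J$ that enters phase $i$ with total weight $x$ leaves it with at most $\gamma(x+2^i\Phi_0(J)/b_K)$. Summing gives $\Phi(K)\le\gamma(1+3/b_K)\Phi_0(K)$, which completes the induction.

The claim follows from $1-(1+3/b_K)^{-h}\le3h/b_K$. ∎

**Claim 14.** The ticks cancelled by one operation Serve$(K,s)$ were made during at most $\Lambda$ attempts of $K$.

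*Proof.* Consider the period since the previous service by $K$ or an ancestor, or since the start if there was none. During this period $t(K)$ does not decrease, and it ends at $s$. If the previous service had slot $s_0$, then $s_0<s$ by Claim 12(a), and all older ticks of descendants of $K$ with stamps above $s_0$ are already cancelled. So only attempts within the period matter.

A tick made during an attempt with deadline $D'$ has stamp less than $D'$. It therefore suffices to count the attempts with $D'>s+1$.

If such an attempt succeeds, all children have clocks at least $D'$ while $t(K)\le s$. Then $t(K)$ is due for $K$ itself, and $K$ makes no further attempt in the period. So at most one of these attempts succeeds.

Let $t_1\le t_2\le\cdots$ be the starting clocks of those that fail. They are slots of descendants of $K$, so they are strictly smaller than $s$. The attempt that starts at $t_{j+1}$ has anchor at least $t_j$. Hence $s+1<2t_{j+1}-t_j+1$, that is,

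$$s-t_{j+1}<\tfrac12(s-t_j).$$

So at most $\log t_\infty+1$ of these attempts fail. ∎

**Claim 15.** At any time, a part $J$ has at most $Pc_J$ uncancelled ticks.

*Proof.* After $J$ ticks with stamp $s$, slot $s$ stays due for $J$ and equal to $t(J)$ until $J$ or an ancestor serves. If an ancestor serves first, its slot is smaller than $s$, and the tick is cancelled. Otherwise $J$ serves $s$ within $P$ ticks. If $J$ later forgets $s$, these ticks are cancelled at that moment.

So the uncancelled ticks form groups of size at most $P$: one for each served slot, and possibly one for the slot now due. By Claim 12(b) and the definition of a due slot, $J$ ticks only while it has fewer than $c_J$ served slots. Hence there are at most $c_J$ groups. ∎

**Claim 16.** At all times, $\Phi(V)\le4nM$.

*Proof.* Suppose not, and consider the moment just after the first weight increase that violates the bound. Then $\Phi(V)\le8nM$. Any $b_K$ ticks of $K$ at least double $\varphi(K)$, so $K$ has made at most $b_K\log(8n)$ ticks and at most $b_K\log(8n)/P$ services. By Claims 13 and 14, the total price of all cancelled ticks is at most

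$$\sum_K\frac{b_K\log(8n)}{P}\cdot\Lambda\cdot\frac{3h}{b_K}\,\Phi(K)\le\frac{3h^2\Lambda\log(8n)}{P}\,\Phi(V)\le\frac{\Phi(V)}4.$$

Here we used $\sum_K\Phi(K)\le h\,\Phi(V)$. By Claim 15, the total price of the uncancelled ticks is at most

$$\sum_JPc_J\cdot\frac{2\varphi(J)}{b_J}=\frac{\Phi(V)}2.$$

The initial total weight is at most $nM$. Therefore $\Phi(V)\le nM+\frac34\Phi(V)$, which is a contradiction. ∎

It follows that each of $\varphi(K)$ and $\Phi(K)$ can grow by a factor of $1+1/b_K$ at most $b_K\log(4n)$ times. So $K$ has at most $b_K\log(4n)$ ticks and at most $b_K\log(4n)$ failed attempts.

Every attempt has $O(\log n)$ phases. Indeed, if phase $i$ does not end in success, some child has gained at least $2^iM/b_K$, and this forces a failure once $2^i\ge4n$. Since every iteration contains a tick, the simulation terminates. By Claim 12(d), it ends with the true logs.

**Claim 17.** The total number of calls, ticks, and phases of a part $K$ is $\tilde O(c_K)$.

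*Proof.* The anchor $\alpha(K)$ is assigned at failures of $K$ and at services by $K$ or its ancestors. Since $b_{K'}\le b_K$ for an ancestor $K'$, and $h\le P$, this happens $O(b_K\log n)$ times. Between two assignments, $t(K)$ does not decrease. A successful attempt ends in one of three ways.

- We have $t(K)\ge D$. Then the current call returns.
- We have $D'\le t(K)<D$. Then $D'=2t-\alpha(K)+1$, so $t(K)-\alpha(K)+1$ has at least doubled. This happens $O(\log n)$ times between two assignments.
- We have $t(K)<D'$. Then $t(K)$ is due for $K$, and there is no further attempt before the next assignment.

Therefore

$$\mathrm{attempts}(K)\le\mathrm{calls}(K)+O(b_K\log^2n).$$

Now let $J$ be a child of $K$. If $J$ is called more than once in an attempt of $K$, then $\Phi(J)$ grows during that attempt by a factor of at least $1+1/b_K\ge1+1/b_J$. This happens in $O(b_J\log n)$ attempts, each with $O(\log n)$ phases. Therefore

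$$\mathrm{calls}(J)\le\mathrm{attempts}(K)+O(b_J\log^2n).$$

The root is called once. Adding these inequalities along the path from the root shows that $K$ has $O(hb_K\log^2n)$ calls and attempts. Since $b_K=\tilde O(c_K)$, the claim follows. ∎

### B.4 Implementation in the Sleeping Model

All nodes of $K$ execute Run$(K,\cdot,\cdot)$ together. Each stores the weight, anchor, tick count, and served slots of $K$. A released message is stored by its sender. When $K$ serves, all nodes of all its descendants take part, so they can update their own records. All numbers that are communicated have $O(\log n)$ bits.

**Maintaining the logs.** Under the traffic rule, both endpoints of a message lie in its owner. A service transmits the released messages in one round, and both endpoints delete forgotten messages locally.

Under the activation rule, the receiver may lie outside the owner. So before each test of the while condition, and after each phase, $K$ performs a *refresh*. Every node of $K$ sends each neighbor in $K$ the list of messages currently released to that neighbor, with their slots. By Claim 12(c), a list has at most $a$ entries, so a refresh costs $O(a)$ energy.

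After a refresh, every node of $K$ knows its log. Indeed, a neighbor outside $K$ has as its home an ancestor $K'$ of $K$. Its released messages change only when $K'$ or an ancestor of $K'$ serves. That service is immediately followed by a refresh in a part that contains both nodes.

**Evaluating the tests.** A node that knows its log knows its plan. It lies in the owner of each of its planned messages, so it knows which of their slots are due. Hence the clocks and total weights of $K$ and its children can be computed by $O(1)$ convergecasts and broadcasts on their spanning trees.

**Waiting for the children.** Reserve the rounds congruent to $i$ modulo $h$ for the operations of parts on level $i$. Pad each of the operations above to a common length $\tau=\mathrm{poly}(n)$. At times $\tau,2\tau,4\tau,\dots$ after starting a phase, $K$ checks by a convergecast and a broadcast whether all calls have returned.

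If the slowest call takes $x$ rounds, $K$ resumes within $2x+O(\tau)$ rounds. By induction on the levels, the simulation takes $O(2^h\tau)$ rounds per call, tick, or phase counted in Claim 17. Since $h=O(\log n)$, the total is $\mathrm{poly}(n)$. In particular, each phase needs only $O(\log n)$ checks.

**Energy.** A call, tick, or phase of $K$ costs each node of $K$ energy $O(\log n)$ under the traffic rule and $O(a+\log n)$ under the activation rule. Sum the bound of Claim 17 over the at most $h$ parts that contain $v$. This gives $\tilde O(C\cdot d(v))$ and $\tilde O(a^2\cdot d(v))$, respectively. We use the traffic rule if $C\le a^2$ and the activation rule otherwise. ∎

## C Proof of Lemma 7 (Waiting Lemma)

### C.1 The Problem

Let $\kappa=|K|$. Summing the inequality of Definition 2 over $v\in K$ gives $k\le\frac43\kappa$. For a sufficiently large constant $c_1$, set

$$m=\lceil k/16\rceil,\quad g=\lfloor\kappa/(4m)\rfloor,\quad\lambda=\lfloor C/c_1\rfloor,\quad L=\lfloor\lambda k/1000\rfloor,\quad N=mn^{20}.$$

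Then $g\ge1$ and $\kappa/8\le gm\le\kappa/4$. We choose $c_0$ so that $\lambda\ge1000\log n$. Thus $L=\Theta(Ck)$ and $1\le L\le n^2$.

Split $K$ into halves $K^0$ and $K^1$ whose sizes differ by at most one. Draw trees $T^0,\dots,T^{L+1}$ independently from the distribution of Definition 2. For $0\le j\le L$, draw $z_j$ uniformly from the at least $\kappa/2$ nodes common to $T^j$ and $T^{j+1}$.

The tree $T^j$ contains at least $\lfloor\kappa/2\rfloor-\lfloor\kappa/4\rfloor\ge gm$ nodes of $K^{j\bmod2}$. List the first $gm$ of them in preorder, and cut the list into $m$ consecutive *teams* of size $g$, numbered $0,\dots,m-1$.

The input of $v\in K$ consists of tables $f_{v,j}:\mathbb Z_N\to\mathbb Z_N$ for $0\le j\le L$. Define pointers by $x_0=0$ and

$$x_{j+1}=\sum_{v\in B_j}f_{v,j}(x_j)\pmod N,$$

where $B_j$ is the team of $T^j$ with number $x_j\bmod m$. We call $f_{v,j}(x_j)$ the *share* of $v$ in step $j$.

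Let $Q_j$ consist of the paths in $T^j$ from the root to $B_j\cup\{z_j\}$, together with the path in $T^{j+1}$ from $z_j$ to the root. Define $\mathcal P_K=x_{L+1}$ if every node lies in fewer than $\lambda$ of the sets $Q_0,\dots,Q_L$, and $\mathcal P_K=\bot$ otherwise.

**Proof of (i).** Each step gets a fixed window of $O(n)$ rounds. In step $j$, the root of $T^j$ sends $x_j$ down to $B_j$ and collects the sum of the shares, with nodes of equal depth reporting in the same rounds. It then passes $x_{j+1}$ through $z_j$ to the root of $T^{j+1}$. This costs $O(1)$ traffic at the nodes of $Q_j$ and none elsewhere.

A node taking part in its $\lambda$-th step attaches a flag, which is forwarded to the root of $T^{j+1}$. That root then stops the process and broadcasts $\bot$ over a fixed spanning tree of $G[K]$. If no flag is raised, the root of $T^{L+1}$ broadcasts $x_{L+1}$. The traffic is $O(\lambda)$, which is at most $C/2$ for large $c_1$. ∎

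**Fixing the trees.** For uniform tables, the pointers $x_1,\dots,x_L$ are independent and uniform, and they are independent of the trees and the nodes $z_j$. The set $T^j_v$ is an interval in preorder, so it meets at most $|T^j_v|/g+2$ teams. Hence, for $j\ge1$,

$$\Pr[v\in Q_j]\le\frac{\mathbf E|T^j_v|}{gm}+\frac2m+\frac{\mathbf E|T^j_v|+\mathbf E|T^{j+1}_v|}{\kappa/2}\le\frac{8+32+4}{k}.$$

The events $v\in Q_j$ for $j\ge1$ of one parity are independent, and their expected number is at most $44L/k\le\lambda/18$. By a Chernoff bound, $\lambda/3$ or more of them occur with probability at most $2^{-\lambda/3}$. So $\Pr[\mathcal P_K=\bot]\le2n\cdot2^{-\lambda/3}\le1/n$. We fix trees and nodes $z_j$ for which this bound holds over the tables alone.

### C.2 From a Sleeping Algorithm to a Blackboard Protocol

Consider an algorithm as in (ii). First, stop every node after $n^4$ awake rounds. By Markov's inequality, this changes the execution with probability at most $1/n$. Now fix all randomness of the algorithm. We will average over it at the end. The inputs of different nodes remain independent.

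Wake-up times may be arbitrarily large, so we next shorten them.

**Claim 18.** There is a deterministic algorithm that runs for $2^{O(n^6)}$ rounds, with at most $n^4$ awake rounds per node, and that has the same outputs and the same values $A_v$ with probability at least $1-1/n$.

*Proof.* The *view* of a node lists, without round numbers, what it has received on each edge in each of its awake rounds so far. Messages have at most $n$ bits, so there are $\nu=2^{O(n^6)}$ pairs $(v,\sigma)$ of a node and a view. The next awake round $w_{v,\sigma}$ of $v$ with view $\sigma$, where defined, is a function of the input of $v$ alone.

For a set $I$ of rounds, let $\mu(I)=\sum_{v,\sigma}\Pr[w_{v,\sigma}\in I]$. The total mass is at most $\nu$. Greedily partition the rounds into $O(n\nu^2)$ intervals, each of which is a single round or has mass at most $1/(n\nu)$. Call an interval with more than one round *long*. By independence, the probability that some long interval contains both $w_{u,\sigma}$ and $w_{v,\sigma'}$ for some $u\ne v$ is at most

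$$\sum_{I\text{ long}}\mu(I)^2\le1/n.$$

Outside this event, no message is delivered in a long interval.

Number the intervals from 0. Suppose that the $i$-th awake round of a node falls in interval $r$. If the interval is a single round, move that awake round to round $r(n^4+1)+1$. If it is long, move it to round $r(n^4+1)+1+i$ and let the node send nothing. A node stops if it reaches a view on which the original algorithm is undefined. Outside the event above, all views are unchanged. ∎

We write the execution of this algorithm on a blackboard. Each awake round of a node gives it two *real turns*. In the first, it writes its outgoing messages. In the second, it writes its next awake round, or its output if it terminates. Turns are ordered by round, then first turns before second turns, and then by ID. After all real turns, the nodes take empty *dummy turns* in round-robin order forever.

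The real turns fill $O(n^{11})$ bits. What a node writes depends only on its input and the board. Moreover, **the board always determines the order in which the nodes will take their next turns.**

For the analysis, we let the nodes write their shares on the board as well. The algorithm ignores these entries. Start with the empty board $Z_0$, and do the following for $j=0,\dots,L$.

1. The shares written so far determine $x_j$ and hence $B_j$. Let $v_j$ be the member of $B_j$ whose next turn comes last.
2. All other members of $B_j$ write their shares.
3. Turns are taken until $v_j$ is about to take its turn. Call the board at this moment $Z_{j+1}$.
4. Node $v_j$ writes its share.

This is again a deterministic blackboard protocol, and $\mathbf H[Z_j]=O(n^{11})$ for all $j$. By the rectangle property, given the board, the input of a node is uniform among the inputs that agree with that node's own entries. In particular, its conditional law changes only when that node writes. Note that $v_j\ne v_{j-1}$, because the two nodes lie in different halves of $K$.

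**Claim 19.** For $1\le j\le L+1$, we have $\varepsilon_j:=\mathrm{bias}(x_j\mid Z_j)=O(n^{-3/2})$.

*Proof.* Given $Z_{j+1}$, both $x_j$ and $v_j$ are known, and $x_{j+1}$ equals $f_{v_j,j}(x_j)$ plus a known constant. Node $v_j$ writes nothing between $Z_j$ and $Z_{j+1}$, so its input has the same law given either board. In particular, $\varepsilon_1=0$.

For a board $z$ and $x\in\mathbb Z_N$, let $\psi(z,x)$ be the sum, over $v\in K$, of the total variation distance between the law of $f_{v,j}(x)$ given $Z_j=z$ and the uniform law. Then

$$\varepsilon_{j+1}\le\mathbf E\big[\min\{1,\psi(Z_j,x_j)\}\big].$$

Replacing $x_j$ by an independent uniform element changes the right side by at most $\varepsilon_j$. By Fact 2.5,

$$\varepsilon_{j+1}\le\varepsilon_j+n\sqrt{\mathbf H[Z_j]/N}=\varepsilon_j+O(n^{-7/2}).$$

The claim follows because $L\le n^2$. ∎

### C.3 Counting Awake Rounds

Fix $1\le j\le L$. At the moment $Z_j$, rank the $m$ teams of $T^j$ by the next turn of their last member, earliest first. This ranking is determined by $Z_j$. Let $\rho_j\in\{1,\dots,m\}$ be the rank of $B_j$. Since $m$ divides $N$, Claim 19 gives

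$$\mathbf E[\rho_j]\ge m\big(\tfrac12-o(1)\big).$$

For step $j$, *count* the next turn after $Z_j$ of each of the $g\rho_j$ members of the first $\rho_j$ teams. None of these turns comes later than the turn of $v_j$ that follows $Z_{j+1}$.

No turn is counted twice. Steps of different parity count turns of different nodes. For steps of the same parity, note that $v_j$ takes its turn before $Z_{j+2}$, because $v_{j+1}\ne v_j$. So the number $X$ of counted turns satisfies

$$X\le gmL,\qquad\mathbf E[X]\ge\big(\tfrac12-o(1)\big)gmL.$$

If a counted turn is a dummy turn, then $Z_{L+1}$ already contains all real turns, and hence all outputs. By Claim 19, the probability that this happens and that the nodes of $K$ output $x_{L+1}$ is at most $1/N+\varepsilon_{L+1}=o(1)$.

These bounds hold uniformly for every fixing of the algorithm's randomness, and we now average over it. Let $\mathcal E$ be the event that a counted turn is a dummy turn, or that one of the two modifications in Section C.2 changes the outputs or the values $A_v$. The modifications do so with probability at most $2/n$. The original algorithm fails to output $x_{L+1}$ with probability at most $\frac13+\frac1n$. Hence $\Pr[\mathcal E]\le\frac13+o(1)$.

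Outside $\mathcal E$, all counted turns are real, and each awake round accounts for two turns. Therefore

$$2\sum_{v\in K}\mathbf E[A_v]\ \ge\ \mathbf E[X]-gmL\cdot\Pr[\mathcal E]\ \ge\ \big(\tfrac16-o(1)\big)gmL\ =\ \Omega(Ck|K|).$$

This proves (ii) and completes the proof of Lemma 7. ∎
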